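# The closest non-positively curved geometry to the Fisher–Rao geometry of Gaussian measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-positive curvature (NPC) makes it possible to average random Gaussian measures stably, but the Fisher–Rao geometry lacks it in dimension $d\ge 2$. Arabpour, Armstrong, Galimberti, Kratsios and Livieri therefore work with an NPC perturbation of that geometry. We determine how small such a perturbation can be. Among all NPC metrics on the non-singular $d$-dimensional Gaussian measures, Riemannian or not, the least bi-Lipschitz distortion of the Fisher–Rao distance is exactly
$$
D_d=\frac{\sqrt{d-1}+\sqrt{d+3}}{2},
$$
which is the golden ratio when $d=2$. An explicit homogeneous Riemannian metric attains this value. No minimizer is affine invariant: under affine invariance the minimum is $\sqrt{d+1}$. If Fisher–Rao distances between measures with equal means are to be preserved, the distortion must be infinite. Finally, we show that the best Lipschitz constant of any barycenter map for the Fisher–Rao distance has order $\sqrt d$.

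## 1 Introduction

Summarizing a random Gaussian measure by a single Gaussian measure is a basic step in reducing the dimension of a conditional law. Arabpour et al. [1] carry out this step for Volterra processes by taking a barycenter in the manifold $\mathcal N_d$ of non-singular Gaussian measures on $\mathbb R^d$. Barycenters are unique and stable in NPC spaces [21]. Since the Fisher metric has some positive curvature when $d\ge2$, they replace it by a product metric $\mathfrak J$, which is NPC and leaves the Fisher geometry unchanged at each fixed mean.

When the mean varies, the two geometries are far apart. Translating a standard Gaussian measure by a vector of length $R$ costs $R$ in the metric $\mathfrak J$, but only $O(\log R)$ in the Fisher metric. This raises the question: *how close to the Fisher geometry can an NPC geometry on $\mathcal N_d$ be?*

We answer it exactly (Theorem 6). The least distortion is $D_d$. It rises to $\sqrt{d+1}$ under affine invariance, and to infinity if distances at fixed mean are preserved. Thus the unbounded distortion of $\mathfrak J$ is forced by the property it was designed to have. The lower bound $D_d$ assumes neither smoothness nor symmetry of the competing metric, and it persists if arbitrary additive errors are allowed (Theorem 7). A loss of order $\sqrt d$ also affects every other rule for averaging Gaussian measures (Theorem 9).

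**Outline.**

1. Section 2 collects the results from metric geometry that we use.
2. Section 3 states the problem and constructs the optimal metric.
3. Section 4 determines the least distortion.
4. Section 5 treats barycenter maps and Gaussian random projections.

The proofs are in the appendices.

### 1.1 Related Work

Skovgaard [20] computed the curvature of the Fisher metric on $\mathcal N_d$. Cortés Oyarce and Petrache [5] recently showed that its sectional curvatures fill $[-1,2/7]$ for $d\geq 2$. Our Lemma 10 is a version of the same curvature computation for a wider class of metrics. Calvo and Oller [4] embedded the Fisher manifold as a hypersurface of the NPC space of positive definite $(d+1)\times(d+1)$ matrices.

The closest earlier construction is that of Lovrić, Min-Oo and Ruh [17], who identified $\mathcal N_d$ with the symmetric space $\mathrm{SL}(d+1,\mathbb R)/\mathrm{SO}(d+1)$. Globke and Quiroga-Barranco [8] asked how different the resulting metric is from the Fisher metric, and compared certain geodesics of the two. The formula for the symmetric metric immediately bounds its distortion by $\sqrt{d+1}$. We know of no earlier construction with smaller distortion, and of no earlier lower bound for general NPC metrics.

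Left-invariant NPC metrics on solvable groups were studied by Azencott and Wilson [2], Druetta [6] and Heber [9]. In particular, [6] treats dimension five, the dimension of $\mathcal N_2$, and shows that one group can carry such metrics of different ranks. We do not claim the existence of non-symmetric left-invariant NPC metrics as new. Our contribution is to find a metric that solves the extremal problem.

The lower bound uses asymptotic cones, following Kleiner and Leeb [14], and Kleiner's dimension theory [13]. Its first step is related to the coarse differentiation of Eskin, Fisher and Whyte [7]. We carry it out with an invariant measure supplied by amenability, a device used in coarse geometry by Shalom [19]. To this we add Kingman's theorem [12], whose use for NPC spaces is familiar from Karlsson and Margulis [11], and Mautner's argument [18]. Large-scale comparisons between two left-invariant distances on other solvable groups appear in [15, 16].

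## 2 Geometric Background

Our general reference is Bridson and Haefliger [3].

**Definition 1 (NPC space).** An *NPC space* is a complete $\mathrm{CAT}(0)$ metric space. An *NPC metric* on a set is a distance function which makes it an NPC space.

Complete, simply connected Riemannian manifolds of non-positive sectional curvature are NPC spaces. In any quadrilateral in an NPC space, the squared diagonals sum to at most the sum of the four squared sides [21, Section 2].

Write $\mathcal P^1(\mathcal Y)$ for the probability measures on a metric space $\mathcal Y$ with separable support and finite first moment. Write $\mathcal W_1$ for the $1$-Wasserstein distance. A *barycenter map* is any map $\beta:\mathcal P^1(\mathcal Y)\to\mathcal Y$ such that $\beta(\delta_y)=y$ for all $y$.

**Theorem 2 (Sturm [21, Proposition 4.3 and Theorem 6.3]).** *On an NPC space, the Fréchet mean is a well-defined barycenter map, and it is $1$-Lipschitz for $\mathcal W_1$.*

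The completed space of directions $\operatorname{Dir}_y\mathcal Y$ at a point of a $\mathrm{CAT}(0)$ or $\mathrm{CAT}(1)$ space is a $\mathrm{CAT}(1)$ space [3, II.3.19]. The *geometric dimension* is defined inductively. Discrete spaces have dimension $0$, and otherwise $\dim\mathcal Y=1+\sup_y\dim\operatorname{Dir}_y\mathcal Y$.

An *asymptotic cone* of $\mathcal Y$ is an ultralimit of pointed spaces $(\mathcal Y,d_{\mathcal Y}/t_n,y_n)$ with $t_n\to\infty$. Asymptotic cones of NPC spaces are NPC spaces [3, II.3.10].

**Theorem 3 (Kleiner [13, Theorems A and C]; see also [14]).** *The geometric dimension of an NPC space is the supremum of the topological dimensions of its compact subsets. Every asymptotic cone of $\mathrm{SL}(d+1,\mathbb R)/\mathrm{SO}(d+1)$ has geometric dimension $d$.*

A map $f:\mathcal X\to\mathcal Y$ is a *quasi-isometry* if, for some $M\geq 1$, its image is $M$-dense and
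$$
M^{-1}d_{\mathcal X}(x,x')-M\le d_{\mathcal Y}(f(x),f(x'))\le M d_{\mathcal X}(x,x')+M .
$$
Pointed quasi-isometries with a common constant $M$ induce a bi-Lipschitz homeomorphism of the corresponding asymptotic cones.

## 3 Problem Setting

Throughout, $d\ge2$, and $|\cdot|$ is the Euclidean or Frobenius norm. At $\mathcal N(m,\Sigma)\in\mathcal N_d$, the Fisher metric, the metric of [1] and the metric of [17] are, respectively,
$$
\begin{aligned}
\mathcal I&=\mathrm dm^\top\Sigma^{-1}\mathrm dm+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\mathrm d\Sigma)^2\big],\\
\mathfrak J&=|\mathrm dm|^2+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\mathrm d\Sigma)^2\big],\\
g_{SL}&=\mathcal I-\tfrac1{2(d+1)}(\mathrm d\log\det\Sigma)^2 .
\end{aligned}
$$
We write $d_{\mathcal I}$ for the Fisher–Rao distance. A metric is *affine invariant* if push-forward by each invertible affine map of $\mathbb R^d$ preserves it. Both $\mathcal I$ and $g_{SL}$ are affine invariant.

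**Definition 4 (Distortion).** The *distortion* of a distance function $\rho$ on $\mathcal N_d$ is the infimum of the numbers $D$ such that
$$
c\,d_{\mathcal I}\le\rho\le cD\,d_{\mathcal I}\qquad\text{for some }c>0 .
$$
It is infinite if there is no such $D$.

For example, $\mathfrak J$ has infinite distortion, because
$$
d_{\mathcal I}\big(\mathcal N(m,I),\mathcal N(m',I)\big)\le 2\sqrt2\,\log R+\frac{|m-m'|}{R}\qquad\text{for every }R\ge1. \tag{3.1}
$$
To obtain (3.1), multiply the standard deviation in the direction $m'-m$ by $R$, move the mean, and shrink back.

We use Cholesky coordinates. Write $\Sigma=LL^\top$, with $L$ lower triangular with positive diagonal, and identify $\mathcal N(m,\Sigma)$ with
$$
s=\begin{pmatrix}1&0\\ m&L\end{pmatrix}.
$$
Rows and columns are numbered $0,\dots,d$. These matrices form a solvable group $\mathsf S$, in which left multiplication is push-forward by an affine map. Put $\omega=s^{-1}\mathrm ds$ and $h=(\omega_{11},\dots,\omega_{dd})^\top$, so that $h_i=\mathrm d\log L_{ii}$. Since $L^{-1}\mathrm d\Sigma\,L^{-\top}=L^{-1}\mathrm dL+(L^{-1}\mathrm dL)^\top$, we have
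$$
\mathcal I=2|h|^2+\sum_{i>j\ge0}\omega_{ij}^2. \tag{3.2}
$$
For $H\in\mathbb R^d$, set $H_0=0$ and $e^H=\operatorname{diag}(1,e^{H_1},\dots,e^{H_d})$. The measures $s$ and $se^H$ have the same mean, and (3.2) gives
$$
d_{\mathcal I}(s,se^H)=\sqrt2\,|H|. \tag{3.3}
$$

The map $s\mapsto[ss^\top]$ identifies $(\mathcal N_d,g_{SL})$ with the symmetric space of positive definite $(d+1)\times(d+1)$ matrices modulo positive scalars [17, 8]. If $\lambda_0,\dots,\lambda_d$ are the eigenvalues of $A^{-1}A'$, then
$$
d_{SL}([A],[A'])^2=\tfrac12\min_{c\in\mathbb R}\sum_{j=0}^d(\log\lambda_j-c)^2. \tag{3.4}
$$

### 3.1 A family of NPC perturbations of the Fisher geometry

Let $\mathbf 1$ denote a vector of ones. For $0<a\le1$, consider the $d\times d$ matrix
$$
C_a=\begin{pmatrix}2a&a\mathbf 1^\top\\ a\mathbf 1&I_{d-1}+\mathbf 1\mathbf 1^\top\end{pmatrix}.
$$
It is positive definite, because the Schur complement of its first entry is $I_{d-1}+(1-a/2)\mathbf 1\mathbf 1^\top$. Define the left-invariant Riemannian metric
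$$
g_a=2\,h^\top C_a^{-1}h+\omega_{10}^2+a\sum_{k\ge2}\omega_{k0}^2+\sum_{i>j\ge1}\omega_{ij}^2. \tag{3.5}
$$
Then $g_1=g_{SL}$. We single out $g_\star=g_{d/(d+1)}$. For $d=2$,
$$
g_\star=\tfrac35\big(3h_1^2-2h_1h_2+2h_2^2\big)+\omega_{10}^2+\tfrac23\,\omega_{20}^2+\omega_{21}^2 .
$$

**Proposition 5 (The geometry of $(\mathcal N_d,g_a)$).** *For each $a\in(0,1]$, the manifold $(\mathcal N_d,g_a)$ is an NPC space. The distortion of $g_1$ is at most $\sqrt{d+1}$, and the distortion of $g_\star$ is at most $D_d$.*

*Proof.* See Appendix B.1. ∎

#### 3.1.1 Comparison with other geometries on $\mathcal N_d$

Table 1 lists the four geometries. By Theorem 6 below, the distortions shown are exact, and each NPC row is optimal among metrics with the properties marked "yes" in that row.

| Geometry | NPC | Affine invariant | Fisher distance at equal means | Distortion |
|---|---|---|---|---|
| $\mathcal I$ | no | yes | yes | $1$ |
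| $\mathfrak J$ [1] | yes | no | yes | $\infty$ |
| $g_{SL}$ [17] | yes | yes | no | $\sqrt{d+1}$ |
| $g_\star$ | yes | no | no | $D_d$ |

*Table 1: Geometries on $\mathcal N_d$ for $d\ge2$.*

The constant $D_d$ satisfies
$$
D_d+D_d^{-1}=\sqrt{d+3},\qquad D_d^2+D_d^{-2}=d+1. \tag{3.6}
$$
In particular, $\sqrt d<D_d<\sqrt{d+1}$. So $g_{SL}$ is never optimal, although it is nearly optimal in high dimension.

## 4 The least distortion of an NPC geometry

**Intuitive idea.** Take $d=2$ and fix a triangle in the plane. Give its vertices positive weights, and consider the Gaussian measure with the resulting mean and covariance. At large scales, this two-parameter family consists of six flat sectors, one for each ordering of the weights. Each sector has Fisher angle $\pi/4$, so the total angle is $3\pi/2$.

A two-dimensional NPC space has no room for a cone of angle less than $2\pi$, and $\mathcal N_2$ is two-dimensional at large scales by Theorem 3. An NPC metric must therefore widen the sectors. The constant $D_d$ measures the cheapest way of doing this in all the relevant planes at once.

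**Theorem 6 (Least distortion).** *Let $d\ge2$.*

1. *The least distortion of an NPC metric on $\mathcal N_d$ is $D_d$. It is attained by $g_\star$.*
2. *The least distortion of an affine invariant NPC metric on $\mathcal N_d$ is $\sqrt{d+1}$. It is attained by $g_{SL}$.*
3. *An NPC metric which equals $d_{\mathcal I}$ on all pairs of measures with equal means has infinite distortion.*

*Proof.* See Appendix B.3. ∎

The lower bounds follow from a stronger statement. It permits additive errors, and the constant $D$ in it concerns only pairs with equal means.

**Theorem 7 (Large-scale obstruction).** *Let $d\ge2$, and let $f$ be a quasi-isometry from $(\mathcal N_d,d_{\mathcal I})$ to an NPC space $\mathcal Y$. Put $\rho(x,x')=d_{\mathcal Y}(f(x),f(x'))$. Suppose that, for some $D\ge1$ and $b\ge0$,*
$$
d_{\mathcal I}(x,x')-b\le\rho(x,x')\le D\,d_{\mathcal I}(x,x')+b \tag{4.1}
$$
*whenever $x$ and $x'$ have the same mean. Then $D\ge D_d$. If $\rho$ is affine invariant, then $D\ge\sqrt{d+1}$.*

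*Proof.* See Appendix B.2. ∎

**Remark 8.** The image of $f$ has to be coarsely dense. The embedding $s\mapsto ss^\top$ of Calvo and Oller [4] is bi-Lipschitz, has an NPC target, and preserves distances at equal means. Its target has rank $d+1$, and the extra dimension removes the obstruction. Barycenters taken in that target, however, need not lie in the image of $\mathcal N_d$.

## 5 Gaussian random projections in the Fisher distance

Suppose that, given an observed path $x$ and a latent factor $Z$, the next state of a process has law $Q(x,Z)\in\mathcal N_d$. The Gaussian random projection of [1] is the $\mathfrak J$-barycenter of the law of $Q(x,Z)$.

In [1] the latent factor affects only the covariance, so each average is taken at a fixed mean, where $\mathfrak J$ and $\mathcal I$ agree. If it also affects the mean, the $\mathfrak J$-barycenter is not even continuous in Fisher terms. Indeed, let $\mathcal W_1$ now be defined using $d_{\mathcal I}$. By (3.1), the measures
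$$
(1-R^{-1})\,\delta_{\mathcal N(0,I)}+R^{-1}\delta_{\mathcal N(Re_1,I)}
$$
converge in $\mathcal W_1$ to $\delta_{\mathcal N(0,I)}$ as $R\to\infty$. Yet all of them have $\mathfrak J$-barycenter $\mathcal N(e_1,I)$.

**Theorem 9 (Stability of barycenter maps).** *The Fréchet mean $\beta_\star$ of $g_\star$ satisfies*
$$
d_{\mathcal I}\big(\beta_\star(p),\beta_\star(q)\big)\le D_d\,\mathcal W_1(p,q)\qquad\text{for all }p,q\in\mathcal P^1(\mathcal N_d).
$$
*Conversely, every barycenter map on $(\mathcal N_d,d_{\mathcal I})$ has Lipschitz constant at least $\sqrt d/2$.*

*Proof.* See Appendix B.4. ∎

Consequently, when the laws involved have finite first moments, the projection $\Pi^\star_x=\beta_\star(\operatorname{Law}Q(x,Z))$ satisfies
$$
d_{\mathcal I}(\Pi^\star_x,\Pi^\star_{x'})\le D_d\;\mathbb E\,d_{\mathcal I}\big(Q(x,Z),Q(x',Z)\big).
$$
Here both the drift and the volatility may depend on the latent factor.

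## 6 Conclusion

We found the least distortion of the Fisher–Rao distance that is compatible with non-positive curvature, together with a metric attaining it. We also found the least distortion under two natural constraints: affine invariance, and preservation of distances at fixed mean. The barycenter of the optimal metric is, up to a universal factor, as stable in the Fisher distance as any averaging rule.

### Future Research

Theorem 9 leaves a gap, asymptotically a factor of two, in the best Lipschitz constant of a barycenter map. We have also not classified the minimizers in Theorem 6, or found a closed form for the distance of $g_\star$.

## Appendix A. Auxiliary geometric results

### A.1 A curvature formula

We use $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, and write $K(X,Y)=g(R(X,Y)Y,X)$ for the unnormalized sectional curvature.

**Lemma 10.** *Let $(B,g_B)$ be a complete Riemannian manifold, and let $V$ be a Euclidean space. Let $G$ be a smooth map from $B$ to the positive definite operators on $V$. Give $B\times V$ the metric $g=g_B+\langle G\,\mathrm d\theta,\mathrm d\theta\rangle$, where $\theta\in V$.*

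*Suppose that $G(\exp_oX)=e^{2A_X}$ for $X\in T_oB$, where $A_X$ is self-adjoint and linear in $X$. Define $\mu(u,v)\in T_oB$ by $g_B(\mu(u,v),X)=\langle A_Xu,v\rangle$. Then, at $(o,0)$, for $X,Y\in T_oB$ and $u,v\in V$,*
$$
\begin{aligned}
K(X+u,Y+v)={}&K_B(X,Y)-|A_Xv-A_Yu|^2+2\langle[A_X,A_Y]u,v\rangle\\
&+g_B\big(\mu(u,v),\mu(u,v)\big)-g_B\big(\mu(u,u),\mu(v,v)\big).
\end{aligned}\tag{A.1}
$$

*Proof.* Extend $A$ and $\mu$ over $B$ by $A_X=\frac12G^{-1}(XG)$ and $g_B(\mu(u,v),X)=g(A_Xu,v)$. For vector fields $X,Y$ on $B$ and constant fields $u,v$ on $V$, the Koszul formula gives
$$
\nabla_XY=\nabla^B_XY,\qquad\nabla_Xu=\nabla_uX=A_Xu,\qquad\nabla_uv=-\mu(u,v).
$$
The copies of $B$ are thus totally geodesic, which accounts for $K_B(X,Y)$. The copies of $V$ are flat, so the Gauss equation identifies $K(u,v)$ with the second line of (A.1). Curvature components with an odd number of arguments in $V$ vanish, since $\theta\mapsto-\theta$ is an isometry.

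At $o$, polarization gives $\operatorname{Hess}G(X,Y)=2(A_XA_Y+A_YA_X)$. Hence
$$
\begin{aligned}
R(X,u)Y&=\big(X(A_Y)-A_{\nabla_XY}+A_XA_Y\big)u\\
&=\big(-2A_XA_Y+\tfrac12\operatorname{Hess}G(X,Y)+A_XA_Y\big)u=A_YA_Xu.
\end{aligned}
$$
The Bianchi identity then gives $R(X,Y)u=-[A_X,A_Y]u$. The remaining terms of $K(X+u,Y+v)$ are
$$
K(X,v)+K(u,Y)+2g(R(X,v)Y,u)+2g(R(X,Y)v,u).
$$
They equal $-|A_Xv|^2-|A_Yu|^2+2\langle A_Xv,A_Yu\rangle+2\langle[A_X,A_Y]u,v\rangle$, as required. ∎

### A.2 An asymptotic norm

Let $\Gamma\subset\mathsf S$ be the countable group generated by the matrices $e^H$ with $H\in\mathbb Q^d$ and the elementary matrices $I+E_{ij}$ with $i>j\ge0$. It contains every lower triangular integer matrix with unit diagonal.

**Lemma 11.** *Let $\rho$ be a pseudometric on $\mathsf S$ with $\rho\le Md_{\mathcal I}+M$. There are a seminorm $\|\cdot\|$ on $\mathbb R^d$, integers $t_n\to\infty$ and elements $s_n\in\Gamma$ such that*
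$$
\lim_{n\to\infty}\frac1{t_n}\,\rho\big(s_n\gamma e^{t_nH},\,s_n\gamma e^{t_nH'}\big)=\|H-H'\| \tag{A.2}
$$
*for all $\gamma\in\Gamma$ and $H,H'\in\mathbb R^d$.*

The important feature is that the seminorm does not depend on $\gamma$.

*Proof.* **Step 1: A stationary random pseudometric.** For a function $\eta$ on $\Gamma\times\Gamma$ and $s\in\Gamma$, put $\eta^s(x,y)=\eta(sx,sy)$. Let $\Omega$ be the closure of $\{\rho^s:s\in\Gamma\}$ under pointwise convergence on $\Gamma\times\Gamma$. Since $d_{\mathcal I}$ is left-invariant, all elements of $\Omega$ are pseudometrics bounded by $Md_{\mathcal I}+M$. Thus $\Omega$ is compact and metrizable, and $\Gamma$ acts on it by homeomorphisms. Being solvable, $\Gamma$ is amenable, so it preserves a Borel probability measure on $\Omega$.

For $H\in\mathbb Q^d$ and $t\in\mathbb N$, put $F_t^H(\eta)=\eta(I,e^{tH})$. These functions are bounded and non-negative, and
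$$
F^H_{t+t'}(\eta)\le F^H_t(\eta)+F^H_{t'}\big(\eta^{e^{tH}}\big).
$$
By Kingman's subadditive ergodic theorem [12], $F_t^H/t$ converges almost surely and in $L^1$ to a function $\ell_H$ which is invariant under $e^H$.

**Step 2: Invariance under $\Gamma$.** We have $F_t^{-H}(\eta)=F_t^H(\eta^{e^{-tH}})$. Invariance of the measure and of $\ell_H$ therefore gives
$$
\|F_t^{-H}/t-\ell_H\|_{L^1}=\|F_t^H/t-\ell_H\|_{L^1}\longrightarrow0 .
$$
So $\ell_{-H}=\ell_H$ almost surely.

Let $\gamma$ be one of the generators of $\Gamma$. After replacing $H$ by $-H$ if necessary, the elements $e^{-tH}\gamma e^{tH}$ with $t\ge0$ stay in a compact subset of $\mathsf S$. Indeed, they are constant if $\gamma$ is diagonal, and they equal $I+e^{-t(H_i-H_j)}E_{ij}$ if $\gamma=I+E_{ij}$. It follows that
$$
|F_t^H(\eta^\gamma)-F_t^H(\eta)|\le\eta(I,\gamma)+\eta(e^{tH},\gamma e^{tH})
$$
is bounded in $t$. Hence $\ell_H$ is almost surely invariant under each generator, and so under $\Gamma$.

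**Step 3: Return to $\rho$.** For $\gamma\in\Gamma$ and $H,H'\in\mathbb Q^d$, Step 2 and invariance of the measure give
$$
\frac1t\,\eta(\gamma e^{tH},\gamma e^{tH'})=\frac1t\,F_t^{H'-H}\big(\eta^{\gamma e^{tH}}\big)\longrightarrow\ell_{H'-H}(\eta)\quad\text{in }L^1 .
$$
There are countably many triples $(\gamma,H,H')$. Choose $t_n\to\infty$ along which all these limits hold almost surely. Fix an $\eta$ for which they, and the limits in Step 1, hold.

The function $H\mapsto\ell_H(\eta)$ on $\mathbb Q^d$ is even, subadditive and bounded by $\sqrt2M|H|$. It also satisfies $\ell_{kH}(\eta)=k\ell_H(\eta)$ for $k\in\mathbb N$. It therefore extends to a seminorm on $\mathbb R^d$.

Enumerate the triples. Since $\eta\in\Omega$, there is $s_n\in\Gamma$ such that $|\rho^{s_n}-\eta|\le1$ on the pairs $(\gamma e^{t_nH},\gamma e^{t_nH'})$ coming from the first $n$ triples. This proves (A.2) for rational $H,H'$. The general case follows by approximation, using $\rho(se^{tH},se^{tH''})\le\sqrt2Mt|H-H''|+M$. ∎

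### A.3 Total angle in top dimension

**Lemma 12.** *Let $E$ be a normed space of dimension $n\ge2$, and let $E_0$ be a subspace of codimension two. Cut the plane $E/E_0$ along finitely many rays from the origin into closed sectors, each smaller than a half-plane. Let $W_1,\dots,W_N\subset E$ be their preimages.*

*Let $\Psi$ be a bi-Lipschitz embedding of $E$ into an NPC space $\mathcal Y$ with $\dim\mathcal Y\le n$. Suppose that there are Euclidean norms $\|\cdot\|_i$ on $E$ such that*
$$
d_{\mathcal Y}(\Psi(x),\Psi(x'))=\|x-x'\|_i\qquad\text{for }x,x'\in W_i .
$$
*Then the dihedral angles of the $W_i$, each measured in its own norm, sum to at least $2\pi$.*

*Proof.* Denote the sum by $\vartheta$. We use induction on $n$.

**The case $n=2$.** The map $\Psi$ sends rays from $0$ to geodesic rays from $y=\Psi(0)$. Parametrize the closed curve $\{x:d_{\mathcal Y}(\Psi(x),y)=1\}$ by angle, measured in $\|\cdot\|_i$ on $W_i$. This gives a map $c:\mathbb R/\vartheta\mathbb Z\to E$. Let $\sigma(t)\in\operatorname{Dir}_y\mathcal Y$ be the direction of the ray through $\Psi(c(t))$. On the interval belonging to any one sector, $\sigma$ is a unit-speed geodesic.

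By [3, II.3.1], if $\kappa>0$ is a lower Lipschitz bound for $\Psi$, then
$$
2\sin\frac{\angle(\sigma(t),\sigma(t'))}{2}=\lim_{\varepsilon\to0}\frac{d_{\mathcal Y}\big(\Psi(\varepsilon c(t)),\Psi(\varepsilon c(t'))\big)}{\varepsilon}\ge\kappa\,|c(t)-c(t')| .
$$
Thus $\sigma$ is injective.

Suppose that $t$ is a junction of two sectors. For small $\delta$, the points $c(t\pm\delta)$ lie on opposite sides of the separating ray, at distance comparable to $\delta$ from it. So the distance between $\sigma(t+\delta)$ and $\sigma(t-\delta)$ is at least a positive constant times $\delta$. Hence the two arcs of $\sigma$ leaving $\sigma(t)$ make a positive angle.

Since $\dim\mathcal Y\le2$, the space of directions of $\operatorname{Dir}_y\mathcal Y$ at $\sigma(t)$ is a discrete $\mathrm{CAT}(1)$ space. Distinct directions in it are at angle $\pi$. The two arcs therefore meet at angle $\pi$, and $\sigma$ is a closed local geodesic.

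In a $\mathrm{CAT}(1)$ space, a local geodesic of length less than $\pi$ is the unique geodesic between its endpoints [3, II.1.4]. If $\vartheta<2\pi$, the two halves of $\sigma$ would coincide, which contradicts injectivity.

**The case $n>2$.** Choose $z\in E_0\setminus\{0\}$. Each line $x+\mathbb Rz$ lies in some $W_i$, so its image is a geodesic line. These images are at finite Hausdorff distance from one another, hence parallel. By [3, II.2.13 and II.2.14], the closure of the union of all lines parallel to them splits as $\mathbb R\times\mathcal Y'$, with $\mathcal Y'$ an NPC space. This product has dimension at most $n$ by Theorem 3.

For $y'\in\mathcal Y'$, the space of directions of the product at $(0,y')$ is the spherical suspension of $\operatorname{Dir}_{y'}\mathcal Y'$. The space of directions of that suspension at a pole is $\operatorname{Dir}_{y'}\mathcal Y'$ again. Thus $\dim\operatorname{Dir}_{y'}\mathcal Y'\le n-2$, and $\dim\mathcal Y'\le n-1$.

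Distances in $\mathcal Y'$ are distances between the corresponding lines. So $\Psi$ induces a bi-Lipschitz embedding $E/\mathbb Rz\to\mathcal Y'$, which is isometric on $W_i/\mathbb Rz$ for the quotient of $\|\cdot\|_i$. Taking this quotient leaves the dihedral angles unchanged, and the induction hypothesis applies. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 5

The manifold $\mathsf S$ is contractible, and $g_a$ is left-invariant, hence complete. It suffices to check the curvature at the identity and then to compare $g_a$ with $\mathcal I$.

**Step 1: Regression coordinates.** Replace $m$ by $\sqrt a\,m$ and factor into blocks of sizes $2$ and $d-1$:
$$
\begin{pmatrix}1&0\\ \sqrt a\,m&L\end{pmatrix}=\begin{pmatrix}I_2&0\\ \Theta&I_{d-1}\end{pmatrix}\begin{pmatrix}L_1&0\\0&L_2\end{pmatrix}.
$$
Put $P=L_1L_1^\top/\det L_1$ and $T=L_2L_2^\top/\det L_1$. Then $(P,T,\Theta)$ parametrizes $\mathsf S$. Here $P$ is positive definite of size $2$ and determinant one, $T$ is positive definite of size $d-1$, and $\Theta$ lies in $V=\mathbb R^{(d-1)\times2}$.

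Set $y_k=h_k-h_1/2$ for $k\ge2$. The computation that gave (3.2) now gives
$$
\begin{aligned}
\tfrac12\operatorname{tr}\big[(P^{-1}\mathrm dP)^2\big]&=h_1^2+a\,\omega_{10}^2,\\
\tfrac12\operatorname{tr}\big[(T^{-1}\mathrm dT)^2\big]&=2|y|^2+\sum_{k>l\ge2}\omega_{kl}^2,\qquad \operatorname{tr}(T^{-1}\mathrm dT)=2\sum_{k\geq 2}y_k,\\
\operatorname{tr}(T^{-1}\mathrm d\Theta\,P\,\mathrm d\Theta^\top)&=|L_2^{-1}\mathrm d\Theta\,L_1|^2=\sum_{k\ge2}\big(a\,\omega_{k0}^2+\omega_{k1}^2\big).
\end{aligned}
$$
Let $c=1-a/2$ and $\nu=c/(1+(d-1)c)$. The Schur complement formula yields
$$
h^\top C_a^{-1}h=\frac{h_1^2}{2a}+|y|^2-\nu\Big(\sum_{k\geq 2}y_k\Big)^2 .
$$
Consequently $\frac12g_a$ has the form in Lemma 10, with $\theta=\Theta/\sqrt2$, with $G(P,T)u=T^{-1}uP$, and with
$$
g_B=\tfrac1{4a}\operatorname{tr}\big[(P^{-1}\mathrm dP)^2\big]+\tfrac14\operatorname{tr}\big[(T^{-1}\mathrm dT)^2\big]-\tfrac\nu4\big(\operatorname{tr}(T^{-1}\mathrm dT)\big)^2 .
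$$

**Step 2: The terms of the curvature formula.** Since $(d-1)\nu<1$, the base $B$ is a Riemannian product of a hyperbolic plane, the space $\mathrm{SL}(d-1,\mathbb R)/\mathrm{SO}(d-1)$ and a line. Its geodesics through $o=(I,I)$ are the curves $(e^{2tX_1},e^{-2tX_2})$, where $X_1,X_2$ are symmetric and $\operatorname{tr}X_1=0$. Label the initial velocity by $X=(X_1,X_2)$. Then
$$
\begin{aligned}
g_B(X,X)&=a^{-1}|X_1|^2+|X_2|^2-\nu(\operatorname{tr}X_2)^2,\\
K_B(X,Y)&=-a^{-1}|[X_1,Y_1]|^2-|[X_2,Y_2]|^2 .
\end{aligned}
$$
The hypothesis of Lemma 10 holds with $A_Xu=uX_1+X_2u$. Writing $\operatorname{sym}$ and $\operatorname{skew}$ for the symmetric and antisymmetric parts, we find
$$
\mu(u,v)=\Big(a\operatorname{sym}(u^\top v)-\tfrac a2\langle u,v\rangle I_2,\ \ \operatorname{sym}(uv^\top)+c\,\langle u,v\rangle I_{d-1}\Big).
$$
Since $c-a/2=1-a$, it follows that
$$
\begin{aligned}
g_B\big(\mu(u,v),\mu(u',v')\big)={}&a\,\big\langle\operatorname{sym}(u^\top v),\operatorname{sym}(u'^\top v')\big\rangle+\big\langle\operatorname{sym}(uv^\top),\operatorname{sym}(u'v'^\top)\big\rangle\\
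&+(1-a)\langle u,v\rangle\langle u',v'\rangle .
\end{aligned}
$$

**Step 3: The sign of the curvature.** Every tangent plane has a basis $X+u$, $Y+v$ with $\langle u,v\rangle=0$. Put
$$
N_1=|\operatorname{skew}(u^\top v)|^2,\qquad N_2=|\operatorname{skew}(uv^\top)|^2,\qquad\zeta=\operatorname{tr}\big[(u^\top v)^2\big]=\operatorname{tr}\big[(uv^\top)^2\big].
$$
The symmetric parts of $u^\top v$ and $uv^\top$ have squared norms $N_1+\zeta$ and $N_2+\zeta$. Moreover,
$$
\langle uu^\top,vv^\top\rangle=|u^\top v|^2=2N_1+\zeta,\qquad\langle u^\top u,v^\top v\rangle=|uv^\top|^2=2N_2+\zeta .
$$
The second line of (A.1) therefore equals
$$
a(N_1-2N_2)+(N_2-2N_1)-(1-a)|u|^2|v|^2 .
$$
Next, $[A_X,A_Y]u=[X_2,Y_2]u-u[X_1,Y_1]$, and both commutators on the right are antisymmetric. Hence
$$
2\langle[A_X,A_Y]u,v\rangle\le2|[X_1,Y_1]|\sqrt{N_1}+2|[X_2,Y_2]|\sqrt{N_2}\le-K_B(X,Y)+aN_1+N_2 .
$$
Substituting into (A.1) and dropping the term $-|A_Xv-A_Yu|^2$, we obtain
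$$
\begin{aligned}
K(X+u,Y+v)&\le(1-a)\big(2N_2-2N_1-|u|^2|v|^2\big)\\
&=(1-a)\big(|uv^\top|^2-|u^\top v|^2-|u|^2|v|^2\big)\le0 .
\end{aligned}
$$

**Step 4: Distortion.** The matrix $C_1=I+\mathbf 1\mathbf 1^\top$ has eigenvalues $1$ and $d+1$. Thus $\mathcal I/(d+1)\le g_1\le\mathcal I$.

Now let $a=d/(d+1)$. On the plane spanned by $e_1$ and $e_2+\dots+e_d$, the matrix of $C_a$ in the corresponding orthonormal basis is
$$
\begin{pmatrix}2a&a\sqrt{d-1}\\ a\sqrt{d-1}&d\end{pmatrix}.
$$
On the orthogonal complement, $C_a$ is the identity. The displayed matrix has trace $a(d+3)$ and determinant $a^2(d+3)$. By (3.6), its eigenvalues are $\lambda_\pm=a\sqrt{d+3}\,D_d^{\pm1}$.

Its characteristic polynomial takes the value $-(d-1)(1-a)^2$ at $1$, so $\lambda_-\le1$. Also $\lambda_+\ge d\ge1/a$. Therefore the eigenvalues of $C_a^{-1}$, and the coefficients $1$ and $a$ in (3.5), all lie in $[1/\lambda_+,1/\lambda_-]$. Comparison with (3.2) gives
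$$
\lambda_+^{-1}\,\mathcal I\le g_\star\le\lambda_-^{-1}\,\mathcal I,\qquad\text{where }\sqrt{\lambda_+/\lambda_-}=D_d. \tag{B.1}
$$
This proves the proposition. ∎

### B.2 Proof of Theorem 7

Apply Lemma 11 to $\rho$, obtaining $\|\cdot\|$, $t_n$ and $s_n$.

**Step 1: The asymptotic norm is Euclidean.** By (3.3), (4.1) and (A.2),
$$
\sqrt2\,|H|\le\|H\|\le\sqrt2\,D\,|H| .
$$
Apply the quadrilateral inequality in $\mathcal Y$ to the points $f(s_ne^{t_nU})$ with $U=0,\,H,\,H+H',\,H'$. In the limit,
$$
\|H+H'\|^2+\|H-H'\|^2\le2\|H\|^2+2\|H'\|^2 .
$$
Replacing $(H,H')$ by $(H+H',H-H')$ gives the reverse inequality. So the parallelogram law holds, and there is a symmetric matrix $C$ with
$$
\|H\|^2=2H^\top C^{-1}H,\qquad D^{-2}I\preceq C\preceq I. \tag{B.2}
$$
In the dual Euclidean structure, the coordinate functionals $\xi_i(H)=H_i$ satisfy $\langle\xi_i,\xi_j\rangle=C_{ij}/2$.

**Step 2: A $d$-dimensional limit space.** Let $\mathcal Y_\infty$ be an ultralimit of $(\mathcal Y,d_{\mathcal Y}/t_n,f(s_n))$. The maps $x\mapsto f(s_nx)$ are quasi-isometries from $(\mathcal N_d,g_{SL})$ to $\mathcal Y$ with a common constant. They induce a bi-Lipschitz homeomorphism from an asymptotic cone of the symmetric space onto $\mathcal Y_\infty$. By Theorem 3, the NPC space $\mathcal Y_\infty$ has geometric dimension $d$.

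**Step 3: A flat made of six sectors.** Fix $k\in\{2,\dots,d\}$. Define a basis of $\mathbb R^{d+1}$ by $v_1=e_0+e_1$, $v_k=e_0+e_k$, and $v_p=e_p$ for all other $p$, including $p=0$. On $E=\mathbb R^{d+1}/\mathbb R\mathbf 1$, put
$$
\Phi(r)=\Big[\sum_{p=0}^de^{2r_p}v_pv_p^\top\Big]\in\mathcal N_d .
$$
By (3.4), $\Phi$ is an isometric embedding into $(\mathcal N_d,g_{SL})$ for a Euclidean norm on $E$. Hence the sequences $\big(f(s_n\Phi(t_nr))\big)_n$ define a bi-Lipschitz embedding $\Psi:E\to\mathcal Y_\infty$.

For each ordering $\tau=(i,j,l)$ of $\{0,1,k\}$, let $W_\tau=\{r:r_i\ge r_j\ge r_l\}$. These six sets are arranged as in Lemma 12, with $E_0=\{r_0=r_1=r_k\}$.

To each $\tau$ we attach a matrix $\gamma_\tau$ and a linear isomorphism $H^\tau:E\to\mathbb R^d$. Set $\gamma_\tau e_0=v_i$, and $\gamma_\tau e_p=e_p$ for $p\ge2$. Set $H^\tau_p=r_p-r_i$ for $p\notin\{0,1,k\}$. The remaining data are as follows.

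| $\{i,j\}$ | $\gamma_\tau e_1$ | $(H^\tau_1,H^\tau_k)$ | $H^\tau(W_\tau)$ |
|---|---|---|---|
| $\{0,1\}$ | $e_1$ | $(r_j-r_i,\ r_l-r_i)$ | $\{0\ge H_1\ge H_k\}$ |
| $\{1,k\}$ | $e_1-e_k$ | $(r_j-r_i,\ r_l-r_i)$ | $\{0\ge H_1\ge H_k\}$ |
| $\{0,k\}$ | $e_1$ | $(r_l-r_i,\ r_j-r_i)$ | $\{0\ge H_k\ge H_1\}$ |

Each row accounts for two orderings. Each $\gamma_\tau$ is a lower triangular integer matrix with unit diagonal, so it belongs to $\Gamma$.

We claim that
$$
\sup_{r\in W_\tau}d_{SL}\big(\Phi(r),\,\gamma_\tau e^{H^\tau(r)}\big)<\infty. \tag{B.3}
$$
The point $\gamma_\tau e^{H^\tau(r)}$ is represented by the matrix $\sum_pe^{2r_p}w_pw_p^\top$. Here $w_i=v_i$, $w_j=\pm(v_j-v_i)$, and $w_p=v_p$ for $p\notin\{0,1,k\}$. The vector $w_l$ is $e_k$ in the first two rows of the table and $e_1$ in the last.

The triples $(v_i,v_j,v_l)$ and $(w_i,w_j,w_l)$ span the same flag. Thus, on $W_\tau$, each $w_p$ is a fixed linear combination of vectors $v_q$ with $r_q\ge r_p$, and conversely. By the Cauchy–Schwarz inequality, each of the forms $\sum_pe^{2r_p}v_pv_p^\top$ and $\sum_pe^{2r_p}w_pw_p^\top$ is at most a constant times the other. Now (3.4) gives (B.3).

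Combining (B.3) with (A.2), we obtain
$$
d_{\mathcal Y_\infty}\big(\Psi(r),\Psi(r')\big)=\|H^\tau(r-r')\|\qquad\text{for }r,r'\in W_\tau .
$$
All the hypotheses of Lemma 12 are therefore satisfied.

**Step 4: The angle inequality.** In the dual of $(\mathbb R^d,\|\cdot\|)$, consider the triangle with vertices $0,\xi_1,\xi_k$. Call its angles at these vertices $\theta_0,\theta_1,\theta_k$.

For linearly independent functionals $\alpha,\alpha'$, the wedge $\{\alpha\le0,\ \alpha'\le0\}$ has dihedral angle $\angle(-\alpha,\alpha')$. Hence $\{0\ge H_1\ge H_k\}$ has angle $\angle(-\xi_1,\xi_k-\xi_1)=\theta_1$. Likewise, $\{0\ge H_k\ge H_1\}$ has angle $\theta_k$. Lemma 12 gives
$$
4\theta_1+2\theta_k\ge2\pi=2(\theta_0+\theta_1+\theta_k).
$$
So $\theta_1\ge\theta_0$. The larger angle of a triangle faces the longer side, so $\xi_k$ is at least as long as $\xi_k-\xi_1$. Since $k$ was arbitrary,
$$
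2C_{1k}\ge C_{11}\qquad\text{for }k=2,\dots,d. \tag{B.4}
$$

**Step 5: The constants.** We use a form of the Kantorovich inequality [10]. By (B.2), the matrix $(C-D^{-2}I)(I-C)$ is positive semidefinite. Its first diagonal entry gives
$$
(C^2)_{11}\le(1+D^{-2})C_{11}-D^{-2}\le\tfrac14(D+D^{-1})^2\,C_{11}^2 ,
$$
where the second inequality is obtained by completing a square. On the other hand, (B.4) gives
$$
(C^2)_{11}=C_{11}^2+\sum_{k\ge2}C_{1k}^2\ge\tfrac14(d+3)\,C_{11}^2 .
$$
Thus $D+D^{-1}\ge\sqrt{d+3}$. Since $D\geq 1$, (3.6) yields $D\ge D_d$.

If $\rho$ is affine invariant, then $\|H\|=\lim_n\rho(I,e^{t_nH})/t_n$ is invariant under permutations of the coordinates. So $C=\lambda I+\lambda'\mathbf 1\mathbf 1^\top$ with $\lambda>0$, and (B.4) says that $\lambda'\ge\lambda$. The eigenvalues of $C$ are $\lambda$ and $\lambda+d\lambda'$. By (B.2), $D^2\ge(\lambda+d\lambda')/\lambda\ge d+1$. ∎

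### B.3 Proof of Theorem 6

Let $\rho$ be an NPC metric with $c\,d_{\mathcal I}\le\rho\le cD\,d_{\mathcal I}$. Apply Theorem 7 to the identity map into $(\mathcal N_d,\rho/c)$. This gives the lower bounds in parts 1 and 2, and Proposition 5 shows that they are attained.

For part 3, suppose that the distortion is finite. Then the identity is a quasi-isometry, and it satisfies (4.1) with $D=1$ and $b=0$. This contradicts Theorem 7, because $D_d>1$. ∎

### B.4 Proof of Theorem 9

The first assertion follows from (B.1) and Theorem 2, applied to $g_\star$. For the second, let $\beta$ be a barycenter map with finite Lipschitz constant $\kappa$.

**Step 1: A slowly varying family of measures.** Fix $R\ge1$ and put $\Lambda=2\sqrt2\log R+2\sqrt d$. By (3.1), two Gaussian measures with covariance $I$, whose means are at most $2R\sqrt d$ apart, are at Fisher distance at most $\Lambda$.

For $z\in\mathbb R^d$, let $p_z$ be the law of $\mathcal N(z+RU,I)$, where $U$ is uniform on $[0,1]^d$. Then
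$$
\mathcal W_1\big(p_z,\delta_{\mathcal N(z,I)}\big)\le\Lambda,\qquad\mathcal W_1(p_z,p_{z'})\le\frac{\Lambda\sqrt d}{R}\,|z-z'| .
$$
For the second bound, subdivision reduces us to the case $|z-z'|\le1$. Leave the common mass of $p_z$ and $p_{z'}$ in place. The remaining mass is at most $\sqrt d\,|z-z'|/R$, and it moves a distance at most $\Lambda$.

Write $\beta(p_z)=\mathcal N(m(z),\Sigma(z))$. This point is within distance $\kappa\Lambda$ of $\mathcal N(z,I)$. It is also an $\varepsilon$-Lipschitz function of $z$, where $\varepsilon=\kappa\Lambda\sqrt d/R$.

**Step 2: A Jacobian bound.** The map $m$ is locally Lipschitz. By the formula for $\mathcal I$, its Jacobian matrix $J_m$ satisfies $\|\Sigma^{-1/2}J_m\|_{\mathrm{op}}\le\varepsilon$ almost everywhere. The function $\log\det\Sigma^{1/2}$ on $\mathcal N_d$ has differential $\sum_ih_i$, so it is $\sqrt{d/2}$-Lipschitz by (3.2). Therefore, almost everywhere,
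$$
|\det J_m|\le\varepsilon^d\det\Sigma^{1/2}\le\varepsilon^d\exp\big(\sqrt{d/2}\;\kappa\Lambda\big).
$$

**Step 3: A volume comparison.** Fisher balls are relatively compact, and translations are isometries. So $M=\sup_z|m(z)-z|$ is finite. If $|y|\le r$, the map $z\mapsto y+z-m(z)$ sends the closed ball of radius $r+M$ about the origin into itself. By Brouwer's theorem, the image of that ball under $m$ contains the ball of radius $r$. The area formula now gives
$$
r^d\le(r+M)^d\,\varepsilon^d\exp\big(\sqrt{d/2}\;\kappa\Lambda\big).
$$
Letting $r\to\infty$ and taking logarithms, we get
$$
0\le d\log\frac{\kappa\Lambda\sqrt d}{R}+\sqrt{d/2}\;\kappa\Lambda .
$$
Finally, divide by $\log R$ and let $R\to\infty$. The result is $0\le-d+2\sqrt d\,\kappa$, that is, $\kappa\ge\sqrt d/2$. ∎
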